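# Random projections and the sharpness of canonical histogram binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binning calibrator is sharp if base predictions that share a bin are close to each other. Projection histogram binning, proposed by Gupta and Ramdas for canonical calibration, uses half-spaces to peel $B$ equal-count bins off the probability simplex. It is calibrated whichever directions are used. We ask whether any choice of directions makes it sharp. The suggested coordinate directions do not, and neither does any fixed finite set of directions. Independent random directions do, for every data distribution: with $L\ge3$ classes, the mean Euclidean distance within a bin is $O(\min\{\sqrt{\log L/\log B},\ \sqrt L\,B^{-1/L}\})$. For $L\le B\le e^{\sqrt L}$, the first rate is optimal among all partitions. For fixed $L$, the second is optimal among all peeling schemes, even those that know the distribution. It follows that the randomized calibrator is universally consistent, and that its rate for Lipschitz recalibration maps is exactly $n^{-1/(L+2)}$. The upper bounds come from a theorem on peeling arbitrary point sets, which contains Sudakov's minoration as a special case.

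## 1 Introduction

Consider a forecaster who announces the long-run frequencies of rain, snow and dry weather every morning. This forecaster is perfectly calibrated and of no use. Forecasts should also be *sharp* (Gneiting et al., 2007). A method that repairs the calibration of a model should therefore keep the distinctions that the model was drawing.

To make this formal, let $(X,Y)\sim P$ take values in $\mathcal X\times[L]$ with $L\ge3$. Let $\mathbf g:\mathcal X\to\Delta^{L-1}$ be a base model. Write $G=\mathbf g(X)$, and write $\mathbf Y=\mathbf e_Y$ for the one-hot label. A predictor $\mathbf h$ is *canonically calibrated* if $\mathbb E[\mathbf Y\mid\mathbf h(X)]=\mathbf h(X)$. A binning calibrator partitions the simplex into $B$ bins and predicts, in each bin, the label frequencies seen in the calibration data. We measure what a partition forgets by its *blur*,
$$
\mathrm{blur}:=\mathbb E\|G-G'\|,
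$$
where $G'$ is a fresh draw from the law of $G$ conditioned on the bin containing $G$. Norms are Euclidean throughout. The partition is held fixed in this definition, and $\mathbb E[\mathrm{blur}]$ also averages over the partition.

For binary histogram binning (HB), sharpness is automatic. The bins are $B$ disjoint intervals with equal counts, so the expected blur is $O(1/B)$. For $L\ge3$, Gupta and Ramdas (2022, Appendix G) proposed *projection HB*: choose a direction, cut off a fixed number of extreme points to form a bin, and repeat on what remains. The equal counts give calibration for any directions. However, a bin is never divided again, and nothing in the algorithm stops it from being a thin slab that crosses the whole simplex. To our knowledge, the sharpness of this method has not been studied.

In Section 2, we show that coordinate directions do produce such slabs. In Section 3, we show that random directions avoid them for every distribution, and we prove matching lower bounds (Table 1). Section 4 derives the consequences for recalibration. The underlying geometric theorem is stated in Appendix A, and all proofs are in Appendix B.

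| Binning scheme | $L$ fixed, $B\to\infty$ | $L$ large, $L\le B\le e^{\sqrt L}$ |
|---|---|---|
| Peeling, fixed finite set of directions | does not vanish | – |
| Peeling, random directions | $B^{-1/L}$ | $\sqrt{\log L/\log B}$ |
| Peeling, best directions for $P$ | $B^{-1/L}$ | $\sqrt{\log L/\log B}$ |
| Best partition for $P$ (classical) | $B^{-1/(L-1)}$ | $\sqrt{\log L/\log B}$ |

*Table 1: Order of the worst-case blur with $B$ bins. Peeling costs exactly one dimension in the first regime, and only a constant factor in the second.*

## 2 Replacing coordinate directions with random directions

The calibration data $(X_i,Y_i)_{i\in[n]}$ are i.i.d. from $P$, and $G_i=\mathbf g(X_i)$.

> **Algorithm 1: Projection HB** (Gupta and Ramdas, 2022)
>
> **Input:** integers $k,B\ge2$ with $n+1=kB$, and directions $u_1,\dots,u_{B-1}\in\mathbb R^L$.
>
> 1. Set $K_1=\Delta^{L-1}$.
> 2. For $b=1,\dots,B-1$:
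>    - Let $T_b$ be the $k$-th largest value of $\langle u_b,G_i\rangle$ among the remaining points.
>    - Set $A_b=\{x\in K_b:\langle u_b,x\rangle>T_b\}$ and $K_{b+1}=K_b\setminus A_b$.
>    - Let $I_b$ index the $k-1$ remaining points above $T_b$. Remove these points and the boundary point that attains $T_b$.
> 3. Set $A_B=K_B$, and let $I_B$ index the last $k-1$ points.
> 4. Return $\mathbf h(x)=\frac1{k-1}\sum_{i\in I_b}\mathbf Y_i$, where $A_b$ is the bin containing $\mathbf g(x)$.

**Remark 1 (Conventions).** Our directions are the negatives of those in the original description. The condition $n+1=kB$ can be met by discarding fewer than $B$ points. Directions are chosen independently of the calibration data. We assume throughout that, almost surely, independent copies of $G$ do not tie in any direction $u_b$. For uniformly random directions, this holds whenever $G$ has no atoms. Atoms can be removed by an arbitrarily small random perturbation of $G$.

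Gupta and Ramdas suggest cycling through $\mathbf e_1,\dots,\mathbf e_L$. They also try random directions on a three-class dataset, and find that the two choices are similarly well calibrated. The next example shows a defect of the first choice that calibration metrics cannot reveal.

**Example 1.** Let $L=3$. Draw independently a top-label $I$ uniform on $[3]$, a confidence $Q$ uniform on $[0.5,0.6]$, and $U$ uniform on $[0,1]$. Let $G$ give probability $Q$ to class $I$, and probabilities $(1-Q)U$ and $(1-Q)(1-U)$ to the other two classes. Draw $Y$ from $G$, so that the base model is already calibrated.

As long as $k$ points with top-label $l$ remain, a cut in direction $\mathbf e_l$ has a threshold above $1/2$. The resulting bin has the form $\{I=l,\ Q\in\text{an interval}\}$. By the law of large numbers, this describes all but a vanishing fraction of the bins as $B\to\infty$. These are the bins of *top-label* HB, and they ignore $U$.

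In such a bin, one orthonormal coordinate of $G$ is $(1-Q)(2U-1)/\sqrt2$. It has mean zero, and its mean absolute value is at least $0.2/\sqrt2$. Thus $\liminf_{B\to\infty}\mathbb E[\mathrm{blur}]>0.14$, however much data is available. $\square$

We instead study *random projection HB*, which is Algorithm 1 with i.i.d. directions uniform on the unit sphere.

**Remark 2 (Statistically equivalent blocks).** The bins of Algorithm 1 are statistically equivalent blocks in the sense of Tukey (1947). It is folklore that axis-parallel rules of this kind can be inconsistent; see the discussion in Devroye et al. (1996, Chapter 21). General consistency theorems for data-driven partitions take shrinking cells as a hypothesis (Lugosi and Nobel, 1996). The proofs of shrinkage that we know concern recursive schemes, such as that of Gessaman (1970) and random projection trees (Dasgupta and Freund, 2008). They rely on splitting a wide cell again, which peeling never does.

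## 3 Distribution-free sharpness using random directions

### 3.1 Upper bounds

**Theorem 1.** *For every $P$ and $\mathbf g$ such that $G$ has no atoms, and all $k,B\ge2$, random projection HB satisfies the following bounds.*

*(a)* $\ \mathbb E[\mathrm{blur}]\le30\sqrt{\log L/\log B}$.

*(b)* $\ \mathbb E[\mathrm{blur}]\le20\sqrt L\,B^{-1/L}$.

*(c) If the support of $G$ is covered by $N$ sets of diameter at most $\rho>0$, then*
$$\mathbb E[\mathrm{blur}]\le10\sqrt\rho\,\big(\log L\cdot\log(n+1)\big)^{1/4}+2N/B.$$

The same algorithm attains all three bounds without tuning. By (a), any fixed blur is reached with polynomially many bins in $L$. By (c), the method adapts to low intrinsic dimension: if $N=O(\rho^{-d_0})$ for all $\rho\le1$, the blur is at most $B^{-1/(2d_0+1)}$ up to logarithmic factors.

The proof has two steps. First, a shallow cut in a random direction produces a narrow bin on average, whatever the remaining points look like. Second, few cuts can be deep. The three bounds correspond to three ways of counting deep cuts.

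### 3.2 Lower bounds

A *peeling partition* is any partition of the form $A_1,\dots,A_B$ in Algorithm 1, with arbitrary directions and thresholds. These are the partitions computed by linear decision lists. Their bins need not have equal mass.

**Theorem 2.** *(a) Let $G$ be uniform on $\Delta^{L-1}$. There is a constant $c_L>0$ such that every peeling partition with $B$ bins and at most $m$ distinct directions satisfies*
$$\mathrm{blur}\ge c_L\max\{B^{-1/L},\ m^{-1/(L-2)}\}.$$

*(b) Let $L$ be sufficiently large and $L\le B\le e^{\sqrt L}$. There is an atomless law of $G$ under which every partition into $B$ bins has $\mathrm{blur}\ge\frac19\sqrt{\log L/\log B}$.*

Part (a) shows that directions optimized for the distribution cannot improve the worst-case exponent of random ones. It also shows that every fixed finite set of directions fails, even for uniform $G$. With $d=L-1$, the exponent is $1/(d+1)$, which is familiar from cap coverings of convex bodies (Bárány and Larman, 1988).

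Part (b) is a version of the classical entropy bound for the $\ell_1$-ball (Schütt, 1984), and is included to show that Theorem 1(a) is tight. A grid of sparse vectors attains the same rate. The new fact is that oblivious cuts with equal counts also attain it.

## 4 Recalibration guarantees from sharpness guarantees

Let $\eta(G)=\mathbb E[\mathbf Y\mid G]$ be the ideal recalibration of the base model. Let $\mathrm{BS}(\mathbf h)=\mathbb E\|\mathbf Y-\mathbf h(X)\|^2$ be the Brier score on a test point.

**Theorem 3.** *Let $\mathbf h$ be the output of Algorithm 1.*

*(a) For any directions and $\alpha\in(0,1)$, with probability at least $1-\alpha$, every value $q$ of $\mathbf h$ satisfies*
$$\big\|\mathbb E[\mathbf Y\mid\mathbf h(X)=q]-q\big\|\le\frac{1+\sqrt{\log(B/\alpha)}}{\sqrt{k-1}}.$$

*(b) For any directions, $\ \mathbb E[\mathrm{BS}(\mathbf h)]\le\mathrm{BS}(\mathbf g)+2\,\mathbb E[\mathrm{blur}]+1/(k-1)$.*

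*(c) With random directions, $\mathbb E\|\mathbf h(X)-\eta(G)\|\to0$ as $k,B\to\infty$, with no assumption on $\eta$. If $\eta$ is $\Lambda$-Lipschitz, then*
$$\mathbb E\|\mathbf h(X)-\eta(G)\|\le20\Lambda\sqrt L\,B^{-1/L}+(k-1)^{-1/2},$$
*which is $O(n^{-1/(L+2)})$ for $k\asymp n^{2/(L+2)}$.*

*(d) If $G$ is uniform and $\eta(G)=G$, then $\mathbb E\|\mathbf h(X)-\eta(G)\|\ge c'_L\,n^{-1/(L+2)}$ for all choices of $k$, $B$ and directions, where $c'_L>0$.*

Part (a) is the guarantee for which the algorithm was designed, and its proof follows Gupta and Ramdas (2021). Parts (c) and (d) identify the statistical price of peeling, since a fixed grid attains the usual rate $n^{-1/(L+1)}$ (Györfi et al., 2002, Chapter 4).

**Many classes.** Take $B=L^{\Theta(1/\varepsilon^2)}$ and $k=\Theta(L\log(B/\alpha)/\varepsilon^2)$. By Theorems 1(a) and 3(a,b), every prediction is then canonically calibrated to within $\varepsilon$ in $\ell_1$, with probability $1-\alpha$. The expected Brier score rises by at most $\varepsilon$. Thus projection HB needs only polynomially many samples in $L$ for fixed $\varepsilon$, although it was proposed with about five classes or fewer in mind.

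Fixed grids also have polynomially many cells, with a better exponent for the Brier score (Bairaktari and Nguyen, 2025). Their cells can be nearly empty, so they do not by themselves give a guarantee for every prediction. The exponential lower bound of Gopalan et al. (2024) concerns a different task, that of testing a given predictor.

## 5 Conclusion

We have shown two things about projection HB: (i) random directions make it sharp for every distribution, whereas no fixed finite set of directions does; (ii) in the worst case, peeling loses exactly one dimension when $L$ is fixed, and only a constant factor when $L\le B\le e^{\sqrt L}$. Our constants are not optimized, and are too large to guide the choice of $B$ in practice. We have not determined the best dependence on $L$ in Theorem 1(b), or the best exponent in Theorem 1(c).

# Appendix

## A Peeling a finite set of points

Let $S\subset\mathbb R^d$ consist of $kB$ distinct points, where $d,k,B\ge2$. Let $r$ be its diameter. Let
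$$w=\mathbb E\max_{x\in S}\langle u,x\rangle$$
be its Gaussian width, where $u$ has the standard Gaussian law $\gamma$.

Draw $u_1,\dots,u_B$ i.i.d. from $\gamma$, and set $S_1=S$. The *block* $C_b$ consists of the $k$ points of $S_b$ with the largest values of $\langle u_b,\cdot\rangle$, and $S_{b+1}=S_b\setminus C_b$. Let $D$ be the average distance between two distinct points of the same block.

**Theorem 4.** *For every such $S$, the following bounds hold.*

*(a)* $\ \mathbb ED\le20\,w/\sqrt{\log B}$.

*(b)* $\ \mathbb ED\le14\sqrt d\,r\,B^{-1/(d+1)}$.

*(c) If $S$ is covered by $N$ sets of diameter at most $\rho>0$, then $\mathbb ED\le8\sqrt{w\rho}\,(\log|S|)^{1/4}+rN/B$.*

If $S$ is $\varepsilon$-separated and $k=2$, part (a) gives $\varepsilon\sqrt{\log(|S|/2)}\le20w$. This is Sudakov's minoration. Thus random peeling attains Sudakov's bound on average, with clusters of exactly equal size and without computing a distance.

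Removing random Gaussian caps is a known device for points on a sphere (Karger et al., 1998; Andoni et al., 2014). There the threshold is fixed, and the geometry of the sphere controls the caps. In Theorem 4 the set is arbitrary, and each threshold depends on all earlier cuts.

## B Proofs

We begin with a proposition about Algorithm 1, and then prove the theorems in order. The proof of Theorem 4 does not use any of the other results.

### B.1 Statement and proof of Proposition 1

Part (a) is the classical property of statistically equivalent blocks. Gupta and Ramdas (2021) use it in the binary case.

**Proposition 1.** *Fix the directions in Algorithm 1.*

*(a) Condition on the boundary points, their indices, and $I_1,\dots,I_B$. Then, for each $b$, the points indexed by $I_b$ are i.i.d. from $P(\,\cdot\mid G\in A_b)$.*

*(b) Add a test point $G_{n+1}$, and peel all $n+1$ points into blocks of size $k$ using the same directions. If $G_{n+1}\in A_b$, then the $b$-th block is $\{G_{n+1}\}\cup\{G_i:i\in I_b\}$. In particular, each bin has expected mass $1/B$.*

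*Proof.* (a) Fix candidate index sets and boundary indices, and condition on the data at the boundary indices. This determines the thresholds and the bins. Up to a null set, the algorithm produces these indices exactly when two conditions hold. The first is that each boundary point lies below all earlier thresholds. The second is that $G_i\in A_b$ for all $b$ and $i\in I_b$. The first involves only the boundary points, and the second is a product event for independent points.

(b) While the test point lies below the thresholds, the two procedures remove the same $k$ points at each step. At the first step where it exceeds $T_b$, it replaces the boundary point among the top $k$. If there is no such step, it is left with the points of $I_B$. The last claim follows by exchangeability. $\square$

### B.2 Proof of Theorem 1

By Proposition 1(a), we may take $G'$ to be a uniformly chosen point indexed by $I_b$, where $A_b$ contains the test point. By Proposition 1(b), $\mathbb E[\mathrm{blur}]$ is then the expected average distance from the test point to the other members of its block. The $n+1$ points are exchangeable, so
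$$\mathbb E[\mathrm{blur}]=\mathbb ED\qquad\text{for }S=\{G_1,\dots,G_{n+1}\}.$$

Condition on $S$, and identify the affine hull of the simplex with $\mathbb R^d$, where $d=L-1$. A uniform direction in $\mathbb R^L$ and a standard Gaussian vector in $\mathbb R^d$ induce the same distribution on orderings of $S$. Further, $r\le\sqrt2$. The width $w$ is at most the expected maximum of $L$ standard Gaussians, so $w\le\sqrt{2\log L}$. Each part now follows from the corresponding part of Theorem 4. $\square$

### B.3 Proof of Theorem 2

**Part (a).** We work in $\mathbb R^d$ with $d=L-1\ge2$. Below, $c$ and $C$ are positive constants that depend only on $d$. Discard cuts that remove nothing, and set aside the last nonempty bin. Every other bin $A_b$ comes from a cut with both sides nonempty. Normalize this cut as $\langle\theta_b,x\rangle>T_b$, with $\theta_b$ a unit vector in $\mathbb R^d$.

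Let $y_b$ maximize $\langle\theta_b,\cdot\rangle$ on $K_b$, and let $t_b=\langle\theta_b,y_b\rangle-T_b$ be the depth of the cut. Write $\ell_b$ and $v_b$ for the diameter and volume of $A_b$. Then $0<t_b\le\ell_b$, and
$$v_b\le C\,t_b\ell_b^{\,d-1}.\tag{1}$$

For a nonempty compact set $K$, let $M(K)$ be the mean of $\max_{x\in K}\langle\phi,x\rangle$ over unit vectors $\phi$. Put $\xi_b=M(K_b)-M(K_{b+1})$. Since $0\le M(K)\le\mathrm{diam}(K)$, we have $\sum_b\xi_b\le\sqrt2$.

Take a unit vector $\phi$ with $\|\phi-\theta_b\|\le t_b/(2\ell_b)$, and any $x\in K_{b+1}$. The segment from $y_b$ to $x$ meets the cutting hyperplane at a point $z$ in the closure of $A_b$. So $\langle\phi,y_b-z\rangle\ge t_b-\|\phi-\theta_b\|\ell_b\ge t_b/2$. Since $y_b-x$ is a multiple of $y_b-z$ by a factor of at least one, also $\langle\phi,y_b-x\rangle\ge t_b/2$. Integrating over these $\phi$ gives
$$\xi_b\ge c\,t_b(t_b/\ell_b)^{d-1}.$$
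With (1), this yields $v_b^{\,d}\le C\xi_b\ell_b^{\,d^2-1}$. By Hölder's inequality, for every $\varepsilon>0$,
$$\sum_{b:\,\ell_b\le\varepsilon}v_b\le C\varepsilon^{(d^2-1)/d}\sum_b\xi_b^{1/d}\le C\big(B\varepsilon^{d+1}\big)^{(d-1)/d}.\tag{2}$$

For cuts in a common direction, the intervals $(T_b,T_b+t_b]$ are disjoint, so their depths sum to at most $\sqrt2$. Hence (1) also gives
$$\sum_{b:\,\ell_b\le\varepsilon}v_b\le Cm\,\varepsilon^{d-1}.\tag{3}$$

If the last bin has diameter at most $\varepsilon$, its volume is at most $C\varepsilon^d$. Choose $\varepsilon=c\max\{B^{-1/(d+1)},m^{-1/(d-1)}\}$ with $c$ small. By (2) or (3), at least half the volume of the simplex lies in bins of diameter greater than $\varepsilon$.

Consider such a bin $A$, with positive volume and diameter $\ell$. It is convex. Shrink it by a factor of $4$ towards each endpoint of a diameter of its closure. The two copies each occupy a fraction $4^{-d}$ of $A$, and they are at distance at least $\ell/2$. Therefore $\mathrm{blur}\ge\frac12\cdot16^{-d}\cdot\varepsilon/2$.

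**Part (b).** Let $s=\lceil16\log B/\log L\rceil\le17\log B/\log L$ and $q=\lfloor L/s\rfloor$. For large $L$, we have $q\ge4L^{1/4}$. Form $s$ disjoint groups of $q$ labels. Choose one label uniformly from each group, independently, and let $G$ give probability $1/s$ to each chosen label.

The probability of agreeing with a given choice in at least $s/2$ groups is at most
$$2^sq^{-s/2}\le L^{-s/8}\le B^{-2}.$$
Conditioning on a bin of mass $p$ multiplies this bound by at most $1/p$. Summing over bins, $G$ and $G'$ agree in at least $s/2$ groups with probability at most $B\cdot B^{-2}\le1/2$. Otherwise $\|G-G'\|^2>1/s$. So
$$\mathrm{blur}\ge\frac1{2\sqrt s}\ge\frac1{2\sqrt{17}}\sqrt{\frac{\log L}{\log B}}.$$
A small independent perturbation of $G$ removes the atoms and leaves the counting argument unchanged. Since $2\sqrt{17}<9$, the stated bound survives. $\square$

### B.4 Proof of Theorem 3

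Given the partition, let $\Pi_b=\mathbb E[\mathbf Y\mid G\in A_b]$, and let $\mathbf h_b$ be the prediction in bin $b$. Write $\Pi$ for the value of $\Pi_b$ in the bin of the test point. Under the conditioning of Proposition 1(a), $\mathbf h_b$ is an average of $k-1$ i.i.d. one-hot vectors with mean $\Pi_b$. Thus, conditionally,
$$\mathbb E\|\mathbf h_b-\Pi_b\|^2\le1/(k-1).\tag{4}$$

**Part (a).** Changing one label changes $\|\mathbf h_b-\Pi_b\|$ by at most $\sqrt2/(k-1)$. By (4) and McDiarmid's inequality, this norm exceeds $(k-1)^{-1/2}+t$ with probability at most $e^{-(k-1)t^2}$. Take a union bound over the bins. Finally, $\mathbb E[\mathbf Y\mid\mathbf h(X)=q]$ is a convex combination of those $\Pi_b$ for which $\mathbf h_b=q$.

**Part (b).** Let $\bar G$ be the mean of $G$ in its bin. Among predictors that are constant on bins, $\Pi$ has the smallest Brier score. With (4), this gives
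$$\mathbb E[\mathrm{BS}(\mathbf h)]=\mathbb E\|\mathbf Y-\Pi\|^2+\mathbb E\|\Pi-\mathbf h(X)\|^2\le\mathbb E\|\mathbf Y-\bar G\|^2+\frac1{k-1}.$$
By Jensen's inequality, $\mathbb E\|\bar G\|^2\le\mathbb E\|G\|^2$ and $\mathbb E\|G-\bar G\|\le\mathbb E[\mathrm{blur}]$. Hence
$$\mathbb E\|\mathbf Y-\bar G\|^2-\mathrm{BS}(\mathbf g)=\mathbb E\|\bar G\|^2-\mathbb E\|G\|^2+2\,\mathbb E\langle\mathbf Y,G-\bar G\rangle\le2\,\mathbb E[\mathrm{blur}].$$

**Part (c).** Jensen's inequality gives $\mathbb E\|\Pi-\eta(G)\|\le\mathbb E\|\eta(G')-\eta(G)\|$. Also, $G'$ has the same law as $G$. So for any $\Lambda$-Lipschitz map $\tilde\eta$,
$$\mathbb E\|\mathbf h(X)-\eta(G)\|\le(k-1)^{-1/2}+\Lambda\,\mathbb E[\mathrm{blur}]+2\,\mathbb E\|\eta(G)-\tilde\eta(G)\|.$$
Lipschitz maps are dense in $L^1$ of the law of $G$. Both claims now follow from Theorem 1(b).

**Part (d).** Since $\mathbf h$ is constant on bins, the triangle inequality and Theorem 2(a) give
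$$\mathbb E\|\mathbf h(X)-G\|\ge\tfrac12\mathbb E[\mathrm{blur}]\ge\tfrac12c_LB^{-1/L}.$$

By Jensen's inequality, the left side is also at least $\mathbb E\|\mathbf h(X)-\Pi\|$. Condition as in Proposition 1(a). The first coordinate $Z$ of $\mathbf h_b-\Pi_b$ is a centered average of $k-1$ Bernoulli variables, each with some variance $\sigma_b^2$. We have $\mathbb EZ^2=\sigma_b^2/(k-1)$ and $\mathbb EZ^4\le(k-1)^{-2}$. Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sigma_b^3/\sqrt{k-1}.$$

Let $p$ be the first coordinate of $G$. By concavity, the mass-weighted average of $\sigma_b^2$ is at least $\mathbb E[p(1-p)]$. So the weighted average of $\sigma_b^3$ is at least $(\mathbb E[p(1-p)])^{3/2}$, a positive constant that depends only on $L$. The error is therefore at least a constant times
$$\max\{B^{-1/L},k^{-1/2}\}\ge(kB)^{-1/(L+2)}=(n+1)^{-1/(L+2)}.\qquad\square$$

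### B.5 Proof of Theorem 4

We use four standard Gaussian facts.

- **Integration by parts.** $\mathbb E[\operatorname{div}\mu(u)]=\mathbb E\langle u,\mu(u)\rangle$ for every bounded Lipschitz map $\mu:\mathbb R^d\to\mathbb R^d$.
- **Log-concavity.** If Borel sets satisfy $(1-\beta)E+\beta E'\subseteq E''$ with $\beta\in(0,1)$, then $\gamma(E'')\ge\gamma(E)^{1-\beta}\gamma(E')^\beta$.
- **Poincaré's inequality.** A $\Lambda$-Lipschitz function of $u$ has variance at most $\Lambda^2$.
- **The maximal inequality.** The expected maximum of $M$ centered Gaussians with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log M}$.

For $R\subseteq S$ with $|R|\ge k$, let $T_R(u)$ be the $k$-th largest value of $\langle u,x\rangle$ on $R$. Define the *overshoot* of a point $x\in R$, and the mean overshoot of the cut, by
$$f_{R,x}(u)=\big(\langle u,x\rangle-T_R(u)\big)_+,\qquad a_R(u)=\frac1k\sum_{x\in R}f_{R,x}(u).$$

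For a finite set $J$ with mean $\bar x_J$, let $\mathrm{SS}(J)=\sum_{x\in J}\|x-\bar x_J\|^2$. The mean minimizes the sum of squared distances, so $\mathrm{SS}$ is monotone under inclusion. Let $V_R(u)=\mathrm{SS}(C)/k$, where $C$ is the set of the top $k$ points of $R$ in direction $u$.

The first lemma says that shallow cuts give narrow blocks. Its proof applies integration by parts to the sparsemax map of Martins and Astudillo (2016). The same identity underlies Gaussian smoothing in online learning (Abernethy et al., 2014).

**Lemma 1.** *For every such $R$ and every $t>0$, $\ \mathbb E\big[V_R(u)\mathbf 1\{a_R(u)<t\}\big]\le tw$.*

*Proof.* Put $\lambda=kt$. Let $\tau(u)$ be the unique solution of $\sum_{x\in R}(\langle u,x\rangle-\tau)_+=\lambda$. Define
$$\mu(u)=\frac1\lambda\sum_{x\in R}\big(\langle u,x\rangle-\tau(u)\big)_+\,x,\qquad J(u)=\{x\in R:\langle u,x\rangle>\tau(u)\}.$$
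The map $\mu$ takes values in the convex hull of $R$. It is Lipschitz, because $|\tau(u)-\tau(u')|\le\max_{x\in R}|\langle u-u',x\rangle|$.

On the set $\{u:J(u)=J\}$ we have $\tau(u)=\langle u,\bar x_J\rangle-\lambda/|J|$, and hence
$$\mu(u)=\bar x_J+\frac1\lambda\sum_{x\in J}\langle u,x-\bar x_J\rangle\,(x-\bar x_J).$$
These finitely many sets are defined by linear inequalities, so almost every $u$ is interior to one of them. Thus $\operatorname{div}\mu(u)=\mathrm{SS}(J(u))/\lambda$ almost everywhere. Integration by parts gives
$$\mathbb E[\mathrm{SS}(J(u))]=\lambda\,\mathbb E\langle u,\mu(u)\rangle\le ktw.$$

If $a_R(u)<t$, then $\tau(u)<T_R(u)$. In that case $J(u)$ contains the top $k$ points, so $kV_R(u)\le\mathrm{SS}(J(u))$. $\square$

**Lemma 2.** *Let $V,a\ge0$ be random variables with $\mathbb E[V\mathbf 1\{a<t\}]\le tw$ for all $t>0$. If $\mathbb E[a^{3/2}]\le\bar a^{3/2}$ for some $\bar a>0$, then $\mathbb E\sqrt V\le\sqrt{6w\bar a}$.*

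*Proof.* Let $\psi=\max\{1,a/\bar a\}^{3/2}$, so that $\mathbb E\psi\le2$. We can write
$$\frac1\psi=\frac32\,\bar a^{3/2}\int_{\bar a}^\infty\mathbf 1\{a<t\}\,t^{-5/2}\,dt.$$
The hypothesis then gives $\mathbb E[V/\psi]\le3w\bar a$. By Cauchy–Schwarz, $(\mathbb E\sqrt V)^2\le\mathbb E[V/\psi]\,\mathbb E\psi\le6w\bar a$. $\square$

Now choose a step $b^*$ uniformly from $[B]$, independently of the directions. Put $V=V_{S_{b^*}}(u_{b^*})$ and $a=a_{S_{b^*}}(u_{b^*})$. Each $u_b$ is independent of $S_b$, so Lemma 1 verifies the first hypothesis of Lemma 2. The mean squared distance between distinct points of $C_{b^*}$ is $2kV/(k-1)\le4V$. Therefore
$$\mathbb E[a^{3/2}]\le\bar a^{3/2}\quad\Longrightarrow\quad\mathbb ED\le2\sqrt{6w\bar a}.\tag{5}$$
It remains to bound the overshoot.

**Part (a).** For $x\in R$, let $p_R(x)=\gamma\{u:\langle u,x\rangle\ge T_R(u)\}$. This is the probability that the next cut removes $x$, so $\sum_{x\in R}p_R(x)=k$. Call $x$ *exposed* in $R$ if $p_R(x)>1/(2\sqrt B)$, and *sheltered* otherwise.

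Choose a point uniformly from $C_{b^*}$ and let $Z$ be its overshoot. Let $\mathcal E$ be the event that this point is exposed in $S_{b^*}$. By Jensen's inequality, $\mathbb E[a^{3/2}]\le\mathbb E[Z^{3/2}]$.

We will also use $W(u)=\max_{x,y\in S}\langle u,x-y\rangle$. It is $r$-Lipschitz, and $\mathbb EW=2w\ge r\sqrt{2/\pi}$. Poincaré's inequality gives $\mathbb E[W^2]\le4w^2+r^2\le16w^2$. Since $Z\le W(u_{b^*})$,
$$\mathbb E[Z^2]\le16w^2.\tag{6}$$

*Sheltered points.* We use log-concavity, in the manner of Borell (1974). Fix $R$ and $x\in R$. Write $p=p_R(x)$ and $s(u)=\langle u,x\rangle-T_R(u)$. The function $T_R$ is positively homogeneous, and $T_R(u+v)\le T_R(u)+\max_{y\in R}\langle v,y\rangle$. So for $\beta\in(0,1)$,
$$s\big((1-\beta)u+\beta v\big)\ge(1-\beta)s(u)-\beta W(v).$$
For $t>0$, take $\beta=t/(t+4w)$. Then
$$(1-\beta)\{s\ge t\}+\beta\{W\le4w\}\subseteq\{s\ge0\}.$$
Markov's inequality gives $\gamma\{W\le4w\}\ge1/2$. By log-concavity, $p\ge\gamma\{s\ge t\}^{1-\beta}2^{-\beta}$, which rearranges to
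$$\gamma\{s\ge t\}\le p\,(2p)^{t/(4w)}.$$

If $x$ is sheltered, the right side is at most $pB^{-t/(8w)}$. Integrating this tail bound gives
$$\mathbb E\big[f_{R,x}(u)^{3/2}\big]\le p\,\Gamma(5/2)\,(8w/\log B)^{3/2}.$$
Points outside a block have zero overshoot. We may therefore sum over the sheltered points of $S_b$, use $\sum_xp_{S_b}(x)=k$, and average over $b$. The result is
$$\mathbb E\big[Z^{3/2}\mathbf 1_{\mathcal E^c}\big]\le31\,(w/\log B)^{3/2}.\tag{7}$$

*Exposed points.* We use a potential function. Let $F_R(u)$ be the sum of the $k$ largest values of $\langle u,\cdot\rangle$ on $R$. Put $\Phi(R)=\mathbb E[F_R(u)]$ and $e_R(x)=\mathbb E[f_{R,x}(u)]$. For every real $T$,
$$F_R(u)\le kT+\sum_{x\in R}(\langle u,x\rangle-T)_+,$$
with equality at $T=T_R(u)$. Apply the inequality to $S_{b+1}$ with $T=T_{S_b}(u)$, and integrate over a fresh Gaussian $u$. This gives, for $b<B$,
$$\Phi(S_b)-\Phi(S_{b+1})\ge\sum_{x\in C_b}e_{S_b}(x).$$
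Given $S_b$, the right side has expectation $\sum_{x\in S_b}p_{S_b}(x)e_{S_b}(x)$. The left sides sum to at most $kw$, since $\Phi(S_1)\le kw$ and $\Phi(S_B)=0$. At the last step, $p_{S_B}\equiv1$ and
$$\sum_{x\in S_B}e_{S_B}(x)=-k\,\mathbb E\min_{x\in S_B}\langle u,x\rangle\le kw.$$
Altogether,
$$\mathbb E\sum_{b=1}^B\sum_{x\in S_b}p_{S_b}(x)\,e_{S_b}(x)\le2kw.$$

Exposed points satisfy $2\sqrt B\,p_{S_b}(x)>1$, so
$$\mathbb E[Z\mathbf 1_{\mathcal E}]=\frac1{kB}\,\mathbb E\sum_{b=1}^B\ \sum_{x\text{ exposed in }S_b}e_{S_b}(x)\le\frac{4w}{\sqrt B}.$$
By Cauchy–Schwarz, (6), and the inequality $B^{1/6}\ge(e/6)\log B$,
$$\mathbb E\big[Z^{3/2}\mathbf 1_{\mathcal E}\big]\le8w^{3/2}B^{-1/4}\le27\,(w/\log B)^{3/2}.\tag{8}$$

Since $31+27\le16^{3/2}$, the bounds (7) and (8) allow $\bar a=16w/\log B$ in (5). Thus $\mathbb ED\le2\sqrt{96}\,w/\sqrt{\log B}\le20w/\sqrt{\log B}$.

**Part (b).** We pack caps into an enlarged body, a device from polytope approximation (Dudley, 1974; Bronshtein and Ivanov, 1975). Let $\theta_b=u_b/\|u_b\|$, and let $y_b$ be the top point of $C_b$. Put $\delta_b=\langle\theta_b,y_b\rangle-T_{S_b}(\theta_b)\in[0,r]$. Define the caps
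$$E_b=y_b+\{z:\|z\|\le r,\ \langle\theta_b,z\rangle>r-\delta_b\}.$$

If $b'>b$, then $\langle\theta_b,y_{b'}\rangle\le\langle\theta_b,y_b\rangle-\delta_b$. So $\langle\theta_b,\cdot\rangle$ is at most $\langle\theta_b,y_b\rangle+r-\delta_b$ on $E_{b'}$, and exceeds this value on $E_b$. The caps are therefore disjoint. They all lie in the ball of radius $2r$ around $y_1$.

Let $\kappa_d$ be the volume of the unit ball of $\mathbb R^d$. Up to a null set, $E_b$ contains a cone of height $\delta_b$ and base radius $\sqrt{r\delta_b}$. Its volume is thus at least $\kappa_{d-1}(r\delta_b)^{(d-1)/2}\delta_b/d$. Comparing volumes and using $\kappa_d\le2\kappa_{d-1}$, we obtain
$$\sum_{b=1}^B(\delta_b/r)^{(d+1)/2}\le d\,2^{d+1}.$$
Since $(d+1)/2\ge3/2$ and $d^{2/(d+1)}\le2$, the power mean inequality gives
$$\Big(\frac1B\sum_b\delta_b^{3/2}\Big)^{2/3}\le8rB^{-2/(d+1)}.$$

We have $a\le\delta_{b^*}\|u_{b^*}\|$. The $\delta_b$ depend only on $\theta_1,\dots,\theta_B$, so they are independent of the norms $\|u_b\|$. Also $\mathbb E\|u\|^{3/2}\le d^{3/4}$. Hence (5) applies with $\bar a=8\sqrt d\,rB^{-2/(d+1)}$. Since $w\le\sqrt d\,r$, we get $\mathbb ED\le2\sqrt{48d}\,rB^{-1/(d+1)}$, and $2\sqrt{48}\le14$.

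**Part (c).** Partition $S$ into at most $N$ clusters of diameter at most $\rho$. Let $\omega(u)$ be the maximum of $\langle u,x-y\rangle$ over pairs $x,y$ in a common cluster. The maximal inequality and Poincaré's inequality give
$$\mathbb E[\omega^2]\le\rho^2(4\log|S|+1)\le5\rho^2\log|S|.$$

Call step $b$ *deep* if its top point has overshoot greater than $\omega(u_b)$. At such a step, all remaining points in the cluster of the top point lie above the threshold, so that cluster is exhausted. Hence at most $N$ steps are deep, and they contribute at most $rN/B$ to $D$.

Let $\chi$ be the indicator that step $b^*$ is not deep. Then $a\chi\le\omega(u_{b^*})$. So Lemma 2 applies to the pair $(V\chi,a\chi)$ with $\bar a=\rho\sqrt{5\log|S|}$. The other steps therefore contribute at most
$$2\,\mathbb E\sqrt{V\chi}\le2\sqrt{6w\bar a}\le8\sqrt{w\rho}\,(\log|S|)^{1/4}$$
to $\mathbb ED$. $\square$
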